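# OPTIMALITY OF THE MYOPIC POLICY IN A MANY-ARMED GAUSSIAN BANDIT WITH INDEPENDENTLY SWITCHING ARMS

Claude

*Autonomous unpublished manuscript*

We study a continuous-time bandit with $N$ independent arms having the same parameters. Each arm switches between a good and a bad state according to an unobserved Markov chain. The controller uses $M$ arms at a time and observes them in Gaussian white noise. We prove that using the $M$ arms most likely to be good maximizes the expected reward on every finite time interval, and hence also the discounted and the average reward. This holds for all $M<N$, all positive switching rates and noise levels, and all prior probabilities in $(0,1)$.

**Key words:** Many-Armed Bandit, Restless Bandit, Continuous Time, Switching Arms, Myopic Policy.

**AMS subject classifications:** 93E20, 49L20, 60G35.

## 1. Introduction

This paper concerns bandit problems in which nothing is lost by always maximizing the immediate expected reward. Feldman [6] proved that this myopic policy is optimal for two arms, exactly one of which is good, and Rodman [15] extended his theorem to many arms. Presman and Sonin [14] developed the continuous-time theory, in which good and bad arms generate Poisson flows with intensities $\lambda>\mu$. Donchev [3] allowed the two arms to exchange their roles at unobserved times, and proved that the myopic policy remains optimal when switching is fast enough. For $\mu=0$, the restriction on the switching rate is removed in Donchev [4] and in Donchev and Yushkevich [5]. These two papers solve the optimality equation, whose state variable is one-dimensional.

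Here there are $N$ arms, each of which switches on its own. The state $\theta^i_t$ of arm $i$ is either $1$ (good) or $0$ (bad). The processes $\theta^1,\dots,\theta^N$ are independent Markov chains, which jump from $0$ to $1$ at rate $a>0$ and from $1$ to $0$ at rate $b>0$. Given an integer $1\le M<N$, the controller chooses at each time a vector $u_t$ from the set

$$U=\Big\{u\in[0,1]^N:\ \sum_i u^i=M\Big\}.$$

The output of arm $i$, which is both the observation and the reward, is

$$dY^i_t=\sigma u^i_t\theta^i_t\,dt+\sqrt{u^i_t}\,dW^i_t, \tag{1}$$

where $\sigma>0$ and the $W^i$ are independent Brownian motions. This is the limit of Poisson observations as $\mu\to\infty$ and $(\lambda-\mu)/\sqrt\mu\to\sigma$.

Since unused arms keep switching, the problem is a restless bandit in the sense of Whittle [18]. The index theory for diffusions of Karatzas [7] and Mandelbaum [13] covers the discounted problem with $M=1$ and no switching. With switching, the closest results are in discrete time. For identical, positively correlated arms whose states are revealed exactly when they are used, myopic optimality is due to Ahmad et al. [2] for $M=1$ and to Ahmad and Liu [1] for general $M$. For noisy observations, it was proved under restrictions on the error probability or other parameters by Liu, Zhao and Krishnamachari [12], Wang et al. [16], and Liu, Weber and Zhang [11].

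We show that in model (1) the myopic policy is optimal for every horizon, with no relation required between $N$, $M$, $a$, $b$ and $\sigma$. To our knowledge, no such result was available for independently switching arms with noisy observations. For Poisson observations we obtain only an asymptotic statement, and we do not treat dependent arms.

In suitable coordinates, the operators describing the use of different arms commute, and switching only changes their speeds. This gives a closed linear equation for the value of the information supplied by each arm. A convex barrier then shows that an unused arm cannot gain more in information than it loses in immediate reward. The device of commuting two experiments is Feldman's [6], and Weber [17] used a related argument in scheduling on parallel machines. We also use Markov chain approximation, as in Kushner and Dupuis [9], and smoothing of approximate solutions, as in Krylov [8].

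Section 2 describes the posterior process and gives a sufficient condition for optimality. In Section 3, we study the equation for the value of the myopic policy and state the main theorem. Section 4 contains its proof and the consequence for Poisson observations.

## 2. The Posterior Process. An Optimality Condition

Put $c=a+b$, $p=a/c$ and

$$f(x)=a(1-x)-bx=c(p-x),\qquad s(x)=\tfrac12\sigma^2x^2(1-x)^2\,\mathbf 1_{[0,1]}(x).$$

Given the observations up to time $t$, the states of the arms are independent. By the filtering equation (see [10], Chapter 9), the posterior probabilities $x^i_t$ of the good state satisfy

$$dx^i_t=f(x^i_t)\,dt+\sqrt{2u^i_t\,s(x^i_t)}\,dB^i_t,\qquad x_0=x\in(0,1)^N, \tag{2}$$

where $B$ is an $N$-dimensional Brownian motion.

We use the standard weak formulation. A *policy* $\pi$ consists of a filtered probability space, a Brownian motion $B$ on it, and a progressively measurable $U$-valued process $u$. The expected total output on $[0,T]$ is $\sigma J^\pi_T(x)$, where

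$$J_T^\pi(x)=E^\pi_x\int_0^T u_t\cdot x_t\,dt. \tag{3}$$

For $z\in\mathbb R^N$, let $z_{(1)}\ge\dots\ge z_{(N)}$ be its ordered coordinates, and let $m(z)=z_{(1)}+\dots+z_{(M)}$. A set $A$ of $M$ indices is *leading* at $z$ if $z_i\ge z_j$ for all $i\in A$, $j\notin A$. A policy is *myopic* if, almost surely,

$$u_t\cdot x_t=m(x_t)\quad\text{for almost all } t\ge0. \tag{4}$$

To construct such policies we need the usual compactness property of relaxed controls (compare [9]).

**Lemma 2.1:** *Let $(x^n,u^n)$ be progressively measurable processes with values in $[0,1]^N\times U$, with $x^n$ càdlàg and $x^n_0=x$. Suppose that the processes $x^{n,i}-\int f(x^{n,i})\,dt$ are orthogonal martingales whose jumps tend to zero uniformly. Suppose that their predictable variations are $\int 2u^{n,i}s_n(x^{n,i})\,dt$, where $s_n\to s$ uniformly. Then there are a subsequence and a policy $\pi$ such that, for every $T$,*

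$$E\int_0^T u^n_t\cdot x^n_t\,dt\to J^\pi_T(x),\qquad E\int_0^T m(x^n_t)\,dt\to E^\pi_x\int_0^T m(x_t)\,dt.$$

**Proof:** The pairs $(x^n,\int u^n dt)$ are tight by Aldous' criterion, and every limit is continuous. Since $U$ is closed and convex, a limit has the form $(x_\cdot,\int u\,dt)$, with $u$ progressively measurable and $U$-valued. For continuous $F$, the integrals $\int u^iF(x_t)\,dt$ are continuous functionals of the pair at such limits. All the processes are bounded on bounded intervals, so the expectations converge and the martingale relations pass to the limit. The martingale representation theorem then gives Equation (2) on an enlarged space. ∎

Let $\tau_\rho$ be the exit time of $x_t$ from $(\rho,1-\rho)^N$.

**Lemma 2.2:** *Under every policy, $P(\tau_\rho<T)\to0$ as $\rho\to0$. Myopic policies exist. Under each of them, almost surely, $(x_t)_{(M)}>(x_t)_{(M+1)}$ for almost all $t$.*

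**Proof:** By Itô's formula, the drift of $-\ln[x^i_t(1-x^i_t)]$ is at most $c+\sigma^2$. This gives the first assertion.

Let $u^n(x)$ maximize $u\cdot x-|u|^2/n$ over $U$. This function is continuous, and $u^n(x)\cdot x\ge m(x)-M/n$. Equation (2) with the feedback $u^n$ has a weak solution. Applying Lemma 2.1 to these solutions, we obtain a myopic policy.

By the occupation time formula, the quadratic variation of $x^i-x^j$ does not grow on the set $\{x^i_t=x^j_t\}$. Hence $u^i_t=u^j_t=0$ almost everywhere on this set. On the other hand, if $(x_t)_{(M)}=(x_t)_{(M+1)}$, then Equation (4) forces $u^i_t>0$ for one of the arms tied at that level. Such times therefore form a null set. ∎

Thus, at almost every time, a myopic policy gives full weight to a uniquely determined set of $M$ arms.

Next we remove the drift from Equation (2). Write $x_i=X(t,z_i)$, where

$$X(t,z)=p+e^{-ct}z,\qquad \nu(t,z)=e^{2ct}s(X(t,z)).$$

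The coordinates $z_i$ are martingales, and the Bellman equation for criterion (3) takes the form

$$-\partial_tv=\max_{u\in U}\sum_i u^i\big[x_i+\nu(t,z_i)\,\partial_i^2v\big],\qquad v(T,\cdot)=0. \tag{5}$$

From now on, $x_i$ stands for $X(t,z_i)$ in functions of $(t,z)$.

Equation (5) is degenerate, and we shall not assume that it has a smooth solution. Instead, we fix $T$ and, for $0<\delta<1$, consider the finite lattice

$$S=\{z\in\delta\mathbb Z:\ |z|\le e^{cT}+\delta\}.$$

For $t\le T$, the function $\nu$ vanishes at both endpoints of $S$. Hence the operators

$$L_iF(z)=\nu(t,z_i)\,\delta^{-2}\big[F(z+\delta e_i)-2F(z)+F(z-\delta e_i)\big]$$

act on functions on $S^N$, the expression being zero where $\nu=0$. Given a function $V(t,z)$ on $[0,T]\times S^N$, we set

$$I_i=L_iV,\qquad H_i=x_i+I_i.$$

Here $x_i$ is the immediate reward of arm $i$, and $I_i$ is the value of the information it supplies.

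**Proposition 2.1:** *Suppose that for each $\delta$ there is a function $V$, continuously differentiable in $t$, such that*

$$-\partial_tV=\sum_{i\in A}H_i\quad\text{for every set $A$ leading at $z$},\qquad V(T,\cdot)=0. \tag{6}$$

*Suppose also that:*

(i) *$|H_i|\le K$, where $K$ does not depend on $\delta$;*

(ii) *for each $\rho>0$, we have $H_j\le H_i+o(1)$ as $\delta\to0$, uniformly over all $(t,z)$ with $x\in[\rho,1-\rho]^N$, all leading sets $A$, and all $i\in A$, $j\notin A$.*

*Then every myopic policy maximizes $J_T^\pi(x)$.*

**Proof:** By Equation (6), $|V|\le MKT$. Extend $V$ by zero to $(\delta\mathbb Z)^N$, and let $[y]$ denote $y$ rounded down to this lattice. Take $\rho$ so small that the initial state lies in $(\rho,1-\rho)^N$, and let $\delta<\varepsilon<\rho/8$. Let $\psi_\varepsilon$ be a standard smooth probability density supported in $[-\varepsilon,\varepsilon]^N$, and put

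$$\bar V(t,z)=\int V(t,[y])\,\psi_\varepsilon(z-y)\,dy.$$

The third derivatives of $\bar V$ in $z$ are $O(\varepsilon^{-3})$. So $\partial_i^2\bar V$ differs from its second difference quotient with step $\delta$ by $O(\delta\varepsilon^{-3})$. If $x\in[\rho,1-\rho]^N$, then $\nu(t,z_i)/\nu(t,[y]_i)=1+O(\varepsilon)$ on the support of the integrand. For such $x$ and all $u\in U$, it follows that

$$\partial_t\bar V+\sum_iu^i\big[x_i+\nu(t,z_i)\partial_i^2\bar V\big]=\int R(t,[y],u)\,\psi_\varepsilon(z-y)\,dy+O(\varepsilon+\delta\varepsilon^{-3}). \tag{7}$$

The constants may depend on $\rho$, and

$$R=\sum_{j\notin A}u^jH_j-\sum_{i\in A}(1-u^i)H_i,$$

with $A$ leading at $[y]$.

The two sums in $R$ have the same total weight, which is at most $M$. Hence $|R|\le2MK$. By condition (ii) with $\rho/2$ in place of $\rho$, we also have $R\le o(1)$ as $\delta\to0$. Finally, $R=0$ if $u\cdot x=m(x)$ and $z_{(M)}-z_{(M+1)}>4\varepsilon$.

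Apply Itô's formula to $\bar V$ up to time $T\wedge\tau_\rho$, once for an arbitrary policy $\pi$ and once for a myopic policy $\pi^*$. Subtracting the two results and letting $\delta\to0$, we get

$$J_T^\pi(x)-J_T^{\pi^*}(x)\le O(\varepsilon)+2MK\,E_x^{\pi^*}\!\int_0^T\mathbf 1\{(z_t)_{(M)}-(z_t)_{(M+1)}\le4\varepsilon\}\,dt$$
$$+\,M(K+1)T\,\big[P_x^\pi(\tau_\rho<T)+P_x^{\pi^*}(\tau_\rho<T)\big].$$

By Lemma 2.2, the right-hand side tends to zero as first $\varepsilon\to0$ and then $\rho\to0$. ∎

## 3. The Equation for the Value of the Myopic Policy

If $V$ is symmetric in $z_1,\dots,z_N$, then $H_i=H_j$ whenever $z_i=z_j$. In this case,

$$g=\sum_{i\in A}H_i$$

is symmetric and does not depend on the choice of the leading set $A$. Equation (6) is therefore a linear system of ordinary differential equations in the space of symmetric functions on $S^N$. From now on, $V$ denotes its solution. Note that $H_i$ is symmetric in the coordinates other than $z_i$.

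We use two properties of the operators $L_i$. First, they commute, so

$$L_iH_l=L_lH_i\quad\text{for all } i,l. \tag{8}$$

Second, $\partial_tX=f(X)$. Wherever $x=X(t,z)\in(0,1)$, direct differentiation gives

$$\partial_t\nu=k(x)\nu,\qquad k=k_0+k_1,\quad k_0(x)=2a\,\frac{1-x}{x},\quad k_1(x)=2b\,\frac{x}{1-x}. \tag{9}$$

To write the equation for $I_i$, we *mark* one arm, or two arms with different coordinates. At a given $z$, choose a leading set $A$ containing every marked arm whose coordinate is at least $z_{(M)}$. This is possible because at most one marked arm has coordinate exactly $z_{(M)}$.

Let $\mathcal A$ be the Markov generator under which each $l\in A$ makes each of the jumps $z\to z\pm\delta e_l$ at rate $\nu(t,z_l)\delta^{-2}$, with one exception. If a marked arm $l\in A$ has the same coordinate as some arm $l'\notin A$, we call $l$ *tied*, and replace its downward jump by $z\to z-\delta e_{l'}$. Such an arm $l'$ is never marked.

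Put $d=e^{-ct}\delta$. For a marked arm $i$, we have $\mathcal Ax_i=\chi_i$, where

$$\chi_i=\nu(t,z_i)\,\delta^{-2}d\ \text{ if $i$ is tied},\qquad \chi_i=0\ \text{ otherwise}.$$

**Lemma 3.1:** *If $i$ is marked and $0<x_i<1$, then*

$$(\partial_t+\mathcal A)I_i=k(x_i)I_i-\chi_i. \tag{10}$$

*If $t=T$ or $x_i\notin(0,1)$, then $I_i=0$.*

**Proof:** The last assertion follows from the definition of $I_i$. By Equations (6) and (9),

$$\partial_tI_i=k(x_i)I_i-L_ig,$$

so it suffices to show that $L_ig=\mathcal AH_i$. By the symmetry of $H_i$, an exception made for the other marked arm does not affect $\mathcal AH_i$.

Suppose that $i$ is not tied. Then $A$ is still leading at $z\pm\delta e_i$, and Equation (8) gives

$$L_ig=\sum_{l\in A}L_iH_l=\sum_{l\in A}L_lH_i=\mathcal AH_i.$$

Suppose that $i$ is tied with $i'\notin A$. Then $A$ is leading at $z+\delta e_i$, while at $z-\delta e_i$ we obtain a leading set by replacing $i$ with $i'$. By symmetry, $H_{i'}(z-\delta e_i)=H_i(z-\delta e_{i'})$. Therefore

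$$L_ig=\sum_{l\in A\setminus\{i\}}L_lH_i+\nu(t,z_i)\delta^{-2}\big[H_i(z+\delta e_i)-2H_i(z)+H_i(z-\delta e_{i'})\big],$$

which is again $\mathcal AH_i$. ∎

Equation (10) says that $I_i$ is the expected total upward push received by the marked arm at ties, discounted at the rate $k$.

**Lemma 3.2:** *We have $I_i\ge0$ and $|H_i|\le K$, where $K=e^{cT}+2$.*

**Proof:** Mark only arm $i$, and let $\varepsilon>0$. A negative minimum of $I_i+\varepsilon(T-t)$ could occur only where $t<T$ and $0<x_i<1$. There the left-hand side of Equation (10) would be at least $\varepsilon$, while the right-hand side would be negative. Hence $I_i\ge0$, and so $H_i\ge x_i\ge-K$.

Since $x_i\le K$, a maximum of $H_i-\varepsilon(T-t)$ exceeding $K$ could also occur only where $t<T$ and $0<x_i<1$. There we would have

$$-\varepsilon\ge(\partial_t+\mathcal A)H_i=f(x_i)+k(x_i)(H_i-x_i)\ge-bx_i+k_1(x_i)(1-x_i)\ge0,$$

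which is impossible. ∎

The rate $k$ is large near $x=1$, so a better arm may supply less valuable information than a worse one. The next function will control this effect.

**Lemma 3.3:** *There is a convex function $h\in C^1(\mathbb R)$ with Lipschitz derivative such that:*

(a) *$h(x)=\gamma-x$ for $x\le p$, where $\gamma\le1$;*

(b) *$h>0$ and $h'<0$ on $(-\infty,1)$, and $h=0$ on $[1,\infty)$;*

(c) *$h$ is twice continuously differentiable on $(p,1)$, where it satisfies*

$$s\,h''=G,\qquad G:=k_1h-fh'. \tag{11}$$

*The function $G$ is continuous and nonnegative on $(0,1)$, and $G(1-)=0$.*

**Proof:** On $[p,1)$ we seek $h$ in the form

$$h(x)=\frac{1-p}{n(p)}\exp\Big(-\int_p^x\frac{n(y)}{1-y}\,dy\Big).$$

Then $h'(p)=-1$ and $G=h\Gamma$, where

$$\Gamma=\frac{bx(2-n)}{1-x}+an.$$

Equation (11) becomes the Riccati equation

$$(1-x)\,n'=n^2-n-\frac{2\Gamma}{\sigma^2x^2}. \tag{12}$$

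Put $K_0=2+2a/(\sigma p)^2$ and

$$n_-(x)=\max\Big\{1,\ 2-\frac{\sigma^2(1-x)}{b}\Big\},\qquad n_+(x)=\min\Big\{K_0,\ \frac{2bx}{bx-a(1-x)}\Big\},$$

with $n_+(p)=K_0$. Then $n_-<2<n_+$, the function $n_-$ is nondecreasing, and $n_+$ is nonincreasing.

At $n=n_-$, the right-hand side of Equation (12) is negative. Indeed, either $n=1$ and $\Gamma>0$, or $n^2-n\le2$ and $\Gamma\ge\sigma^2x$. At $n=n_+$, it is positive, because either $\Gamma=0$, or $n=K_0$ and $\Gamma\le an$. Consequently, the solution with $n(x_0)=2$, continued to the left, stays between $n_-$ and $n_+$ on $[p,x_0]$. Letting $x_0\to1$ along a subsequence, we obtain a solution on $[p,1)$ with $n_-\le n\le n_+$.

These bounds give

$$0\le\Gamma\le\sigma^2+aK_0,\qquad h(x)=O\big((1-x)^2\big).$$

Hence $h''=h\Gamma/s$ is nonnegative and bounded, and $h$, $h'$ and $G$ tend to zero at $1$. Extend $h$ by zero to the right of $1$, and linearly to the left of $p$. Then $\gamma=p+(1-p)/n(p)\le1$. On $(0,p]$ we have $G=k_1h+f\ge0$. ∎

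We can now state the main theorem, which is proved in Section 4.

**Theorem 3.1:** *Let $1\le M<N$, let $a,b,\sigma>0$, and let $x\in(0,1)^N$. For every myopic policy $\pi^*$ and every policy $\pi$ in model (2),*

$$J_T^{\pi^*}(x)\ge J_T^\pi(x)\quad\text{for all } T>0.$$

*Consequently, $\pi^*$ maximizes*

$$E^\pi_x\int_0^\infty\varphi(t)\,u_t\cdot x_t\,dt$$

*for every nonnegative, nonincreasing and integrable function $\varphi$, in particular for $\varphi(t)=e^{-\beta t}$ with $\beta>0$. It also maximizes the upper and lower limits of $J^\pi_T(x)/T$ as $T\to\infty$.*

## 4. Comparison of the Arms. (Proof of Theorem 3.1)

The consequences follow from the first assertion, since $\varphi$ agrees almost everywhere with a positive mixture of indicators of intervals $[0,T]$. In view of Lemma 3.2, it remains to check condition (ii) of Proposition 2.1.

Fix $t_0\in[0,T]$ and $w\in S$ such that $X(t_0,w)\in[\rho,1-\rho]$. For $t_0\le t\le T$, put

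$$y_t=X(t,w),\qquad C(t)=\frac1{|h'(y_t)|}.$$

If $w\le0$, then $y_t\le p$ and $C\equiv1$. If $w>0$, then $y_t$ decreases within $(p,1)$. In both cases $C$ is continuously differentiable, and by the convexity of $h$,

$$C'\le0,\qquad C\le C_\rho:=1/|h'(1-\rho)|.$$

We shall compare the quantities

$$D_l=C(t)h(x_l)-I_l.$$

For $0<x<1$ and real $D$, define

$$\ell(t,x)=s(x)\,d^{-2}\big[h(x+d)-2h(x)+h(x-d)\big]\ge0,$$

$$\Phi(t,x,D)=C'h(x)+C\big[\ell(t,x)+f(x)h'(x)\big]-k(x)\big[Ch(x)-D\big].$$

The function $\Phi$ increases with $D$. By Lemma 3.1, a marked arm $l$ with $0<x_l<1$ satisfies

$$(\partial_t+\mathcal A)D_l=\Phi(t,x_l,D_l)+\big\{C\,\mathcal Ah(x_l)+\chi_l-C\ell(t,x_l)\big\}. \tag{13}$$

**Lemma 4.1:** *There is $\eta=\eta(\delta)>0$, independent of $t_0$ and $w$ and tending to zero with $\delta$, such that*

$$\Phi(t,x,0)\le C\eta\qquad\text{for } 0<x<1, \tag{14}$$

$$\Phi(t,x,D)\le\Phi(t,x',D)+2C\eta\qquad\text{for } 0<x<x'<1,\ \ 0\le D\le Ch(x'). \tag{15}$$

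**Proof:** We have

$$\ell(t,x)=s(x)\int_{-1}^1h''(x+d\xi)(1-|\xi|)\,\mathrm d\xi.$$

Let

$$\omega(t,x)=\int_{-1}^1\mathbf 1\{x+d\xi>p\}(1-|\xi|)\,\mathrm d\xi.$$

This function is nondecreasing in $x$, equals $0$ for $x\le p-d$, and equals $1$ for $x\ge p+d$.

By Lemma 3.3, $h''$ is bounded and $sh''=G\mathbf 1_{(p,1)}$ almost everywhere. Moreover, $G$, extended by zero beyond $1$, is uniformly continuous on $[p/2,\infty)$. Therefore $\ell=\omega G+o(1)$, uniformly in $t$ and $x$.

Put $r=D/C$, $\hat G(x)=G(\min\{x,p\})$, and

$$P(x)=k_1(x)\,r-k_0(x)\big[h(x)-r\big].$$

Since $(1-\omega)(G-\hat G)=o(1)$ uniformly, we obtain

$$\Big|\frac{\Phi}{C}-\Big(\frac{C'}{C}\,h+P-(1-\omega)\hat G\Big)\Big|\le\eta, \tag{16}$$

where $\eta\to0$ as $\delta\to0$. For $r=0$, each of the three terms in parentheses is nonpositive. This proves inequality (14).

Now let $0\le r\le h(x')$. The function $P$ is nondecreasing on $(0,x']$, because $k_1$ increases, while $k_0$ and $h-r$ are nonnegative and decrease.

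We claim that $P-\hat G$ is also nondecreasing on $(0,x']$. This needs proof only for $x\le p$. There, with $H=\gamma-r$,

$$P(x)-\hat G(x)=-k(x)(H-x)-f(x).$$

We have $x\le H\le1$, since $0\le r\le h(x)=\gamma-x$ and $\gamma\le1$. The derivative of the last expression is

$$\frac{2aH}{x^2}+\frac{2b(1-H)}{(1-x)^2}-c\ \ge\ \frac{2a}{p}-c=c>0,$$

which proves the claim.

Let $\Delta$ denote the increment from $x$ to $x'$. Then

$$\Delta\big(P-(1-\omega)\hat G\big)=\omega(t,x')\,\Delta P+\big(1-\omega(t,x')\big)\Delta(P-\hat G)+\hat G(x)\,\Delta\omega\ \ge0.$$

Also $C'\Delta h\ge0$. Inequality (15) now follows from inequality (16). ∎

It remains to control the term in braces in Equation (13). Given two arms $i\ne j$, consider the sets

$$\Omega_j=\big\{z\in S^N:\ z_j=w\ \text{ or }\ z_{(M+1)}\le\min\{z_j,w\}\big\},$$

$$\Omega_{ij}=\big\{z\in\Omega_j:\ z_i\ge z_j,\ z_i\ge z_{(M)}\big\}.$$

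**Lemma 4.2:** *Let $z\in\Omega_j$, with $j$ marked. Then all jumps of $\mathcal A$ from $z$ end in $\Omega_j$. If $0<x_j<1$, then*

$$(\partial_t+\mathcal A)D_j\le\Phi(t,x_j,D_j). \tag{17}$$

*Let $z\in\Omega_{ij}$ and $z_i>z_j$, with both $i$ and $j$ marked. Then all jumps from $z$ end in $\Omega_{ij}$. If $0<x_i<1$, then*

$$(\partial_t+\mathcal A)D_i\ge\Phi(t,x_i,D_i). \tag{18}$$

**Proof:** Only arms in $A$ jump upward, so no jump increases $z_{(M+1)}$. A marked arm jumps downward only if it lies strictly above $z_{(M+1)}$. Hence the second condition defining $\Omega_j$ is preserved. If $z_j=w$ and arm $j$ jumps, then $j\in A$, so this second condition already holds. Thus $\Omega_j$ is preserved.

If $z\in\Omega_{ij}$ and $z_i>z_j$, then $i\in A$. After any jump, arm $i$ is still at least as high as arm $j$ and as every arm outside $A$. Thus $\Omega_{ij}$ is preserved as well.

The term in braces in Equation (13) is zero if $l\in A$ is not tied. It equals $-C\ell\le0$ if $l\notin A$. If $l$ is tied, it equals

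$$\chi_l\Big(1+C\,\frac{h(x_l)-h(x_l-d)}{d}\Big). \tag{19}$$

If $j$ is tied, then $z_j=z_{(M+1)}$, and the definition of $\Omega_j$ gives $z_j\le w$. So $x_j\le y_t$. By convexity, the difference quotient in expression (19) is at most $h'(y_t)=-1/C$. This proves inequality (17).

If $i$ is tied, then $z_{(M+1)}=z_i>z_j$, and the definition of $\Omega_j$ forces $z_j=w$. So $x_i-d\ge y_t$, and the difference quotient is at least $-1/C$. Since $i\in A$, this proves inequality (18). ∎

We now apply the maximum principle twice, with $\varepsilon=3C_\rho\eta$. First,

$$D_j\ge-\varepsilon(T-t)\quad\text{on } [t_0,T]\times\Omega_j. \tag{20}$$

Otherwise, $D_j+\varepsilon(T-t)$ has a negative minimum on this set. At the minimum point $D_j<0$, so $I_j>0$. Hence $t<T$ and $0<x_j<1$. Marking $j$ and using inequalities (17) and (14), we obtain

$$\varepsilon\le(\partial_t+\mathcal A)D_j\le\Phi(t,x_j,0)\le C_\rho\eta,$$

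which is a contradiction.

Second,

$$D_i-D_j-\varepsilon(T-t)\le\varepsilon T\quad\text{on } [t_0,T]\times\Omega_{ij}. \tag{21}$$

Suppose that the maximum of the left-hand side exceeds $\varepsilon T$, and consider a point where it is attained. There $D_i>D_j$, so $z_i>z_j$ by symmetry. By inequality (20) and Lemma 3.2,

$$0<D_i\le Ch(x_i),$$

and in particular $x_i<1$. Also $I_j\ne0$, since otherwise $D_j=Ch(x_j)\ge Ch(x_i)\ge D_i$. Hence $t<T$ and $0<x_j<x_i<1$.

Mark both arms. Using Lemma 4.2, the monotonicity of $\Phi$ in $D$, and inequality (15), we obtain

$$-\varepsilon\ge(\partial_t+\mathcal A)(D_i-D_j)\ge\Phi(t,x_i,D_i)-\Phi(t,x_j,D_i)\ge-2C_\rho\eta.$$

This contradiction proves inequality (21).

Finally, take any $(t_0,z)$ with $x\in[\rho,1-\rho]^N$, a leading set $A$, and arms $i\in A$, $j\notin A$. Choose $w=z_j$. Then $z\in\Omega_{ij}$ and $C(t_0)=1/|h'(x_j)|$. Inequality (21) and the convexity of $h$ give

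$$I_j-I_i\le\frac{h(x_j)-h(x_i)}{|h'(x_j)|}+2\varepsilon T\le x_i-x_j+2\varepsilon T.$$

That is, $H_j\le H_i+6C_\rho T\eta(\delta)$. This is condition (ii) of Proposition 2.1, and Theorem 3.1 is proved. ∎

We end by returning to Poisson observations. Let the arms switch independently as before, but let arm $i$ emit particles at rate $u^i\lambda$ when good and $u^i\mu$ when bad, where $\lambda>\mu>0$. Define $J^\pi_T$ and myopic policies by Equations (3) and (4), using the posterior probabilities of this model. The expected number of particles is then $\mu MT+(\lambda-\mu)J^\pi_T(x)$.

**Corollary 4.1:** *Fix $N$, $M$, $a$, $b$, $T$ and $x$ as in Theorem 3.1. Let $\mu_n\to\infty$ and $(\lambda_n-\mu_n)/\sqrt{\mu_n}\to\sigma\in(0,\infty)$. If $\pi_n^*$ is a myopic policy in the $n$-th Poisson model, then*

$$\sup_\pi J_T^\pi(x)-J_T^{\pi_n^*}(x)\to0,$$

*where the supremum is over the policies of that model.*

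**Proof:** By Bayes' rule, the posterior probabilities satisfy the assumptions of Lemma 2.1. Their jumps are at most $(\lambda_n-\mu_n)/\mu_n$, and

$$2s_n(x)=\frac{(\lambda_n-\mu_n)^2x^2(1-x)^2}{\mu_n+(\lambda_n-\mu_n)x}.$$

Choose policies $\pi_n$ within $1/n$ of the supremum. Every subsequence has a further subsequence along which $J_T^{\pi_n}\to J_T^\pi$ and $J_T^{\pi_n^*}\to J_T^{\pi^*}$, where $\pi$ and $\pi^*$ are policies in model (2). By the two limits in Lemma 2.1, $\pi^*$ is myopic. Theorem 3.1 gives $J^\pi_T\le J_T^{\pi^*}$, and the assertion follows. ∎
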